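# Topology-aware Parallel Joins on Eulerian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The topology-aware model of massively parallel computation charges each round for its most congested link, and asks for algorithms that are optimal for the given network and input placement. Such algorithms have so far been known only on trees. We give a randomized constant-round algorithm for every fixed join query, with arbitrary skew, on every *Eulerian* network, meaning that each node has equal incoming and outgoing bandwidth. This class contains all symmetric networks, as well as one-way rings and tori.

On $n$ nodes, the algorithm needs the relations other than the largest to have at least $n^3$ tuples in total. Up to a polylogarithmic factor, its cost is at most an explicit cut formula plus the time for one tuple to cross the slowest link. We show that the formula is a lower bound for tuple-based algorithms, with any number of rounds, in two settings. The first is every join of two relations of arbitrary sizes. The second is every acyclic join and every join of binary relations, when the sizes are comparable; here the largest relation may be arbitrarily large if it has an attribute of its own. For the remaining joins with comparable, sufficiently large relations, optimality follows from a conjectured lower bound in the homogeneous model. On general directed networks, we show that no cut formula exists.

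## 1 Introduction

The theory of parallel joins has mostly been developed in the Massively Parallel Computation (MPC) model, where $p$ identical machines communicate directly. There, a join with $N$ input tuples can be evaluated with load $\tilde O(N/p^{1/\kappa})$, where $\kappa$ is a parameter of the query introduced by Frisk, Fan and Koutris [7]. Load $\Omega(N/p^{1/\rho^*})$ is necessary, where $\rho^*$ is the fractional edge covering number [13]. The two parameters agree for acyclic joins and for joins of binary relations.

Blanas, Koutris and Sidiropoulos [4] replaced this uniform network by a directed graph with link bandwidths. In their model, Hu, Koutris and Blanas [11] sought algorithms that are optimal for each initial placement of the data. They treated set intersection, sorting and the equal-size cartesian product on symmetric trees, and asked about non-tree networks, non-symmetric networks and more complex queries. Later work covers binary joins on symmetric trees [10], and one-round multiway joins of matching or dense inputs on stars [8].

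This paper addresses the three questions together.

| Query | Relation sizes | Matching lower bound |
|---|---|---|
| Any join of two relations | arbitrary | Theorem 1 |
| Acyclic, or all arities at most 2 | comparable | Theorem 1 |
| Acyclic, or all arities at most 2 | largest is arbitrary and has a private attribute; others comparable | Theorem 1 |
| Any join | comparable and polynomially large in $n$ | Theorem 2 (conditional) |

*Table 1. Cases where the algorithm of Theorem 3 is optimal among tuple-based algorithms on all Eulerian networks and placements, up to a polylogarithmic factor and the additive term below. Comparable means equal up to a constant factor.*

***Our contributions.*** Section 2 defines a quantity $\Phi_\sigma$ that depends only on the cut capacities, the placement and an exponent $\sigma$.

**Lower Bounds** (Section 3). Under the size conditions of Table 1, tuple-based algorithms have cost $\Omega(\Phi_{\rho^*})$. For comparable, polynomially large sizes, a counting lower bound with exponent $\kappa$ in the MPC model implies cost $\tilde\Omega(\Phi_\kappa)$ on every Eulerian network.

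**Routing** (Section 4). When one relation is too large to move far, the join breaks into many local jobs. In a directed network, local communication can be expensive. On a one-way ring, exchanging one tuple between all pairs of neighbors costs $\Theta(n)$, although the cuts suggest $O(1)$. We avoid this by moving each job to new machines in every round. Its locations are planned backwards, starting from the nodes that will produce its output.

**Join Algorithm** (Section 5). Every join can be computed in $O(1)$ rounds with cost $\tilde O(\Phi_\kappa+1/w_{\min})$, where $w_{\min}$ is the smallest bandwidth. This holds whenever the relations other than the largest have at least $n^3$ tuples in total.

The exponent of the polylogarithmic factor depends on the query. The results therefore do not replace the constant-factor guarantees known on trees.

## 2 The Computational Model

***Network Model.*** We use the model of [4, 11]. The network is a strongly connected digraph $G=(V,E)$ with $n$ nodes and bandwidths $w_e>0$. Some nodes are *compute nodes*, and the others only forward data.

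***Computation.*** The input is partitioned among the compute nodes. The *placement* records how many tuples of each relation each node holds. The algorithm knows the network and the placement, has shared randomness, and computes locally for free. As in [11], the sender chooses the routes of a message, and this choice is not charged. A message with several destinations counts once on each link it uses.

***Cost Model.*** A round that sends $y_e$ tuples over each link $e$ costs $\max_e y_e/w_e$, and costs add over rounds. An algorithm is *tuple-based* if it forwards input tuples whole and emits a result only at a node that has held all tuples of that result. Every result must be emitted at least once. Our algorithm pays one unit for each control word of $O(\log N)$ bits. Our lower bounds hold even if control words are free.

### 2.1 Network Topologies

A network is *Eulerian* if every node has equal incoming and outgoing bandwidth. The bandwidth entering a set $X\subseteq V$ then equals the bandwidth leaving it, and we denote it by $w(X)$. Networks are Eulerian except in Section 5.3. We write $\bar X=V\setminus X$, and say that $X$ *splits* a set that meets both $X$ and $\bar X$.

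### 2.2 Join Queries

Fix a natural join of $k\ge2$ relations $R_1,\dots,R_k$ with nonempty attribute sets $A_1,\dots,A_k$. An attribute is *private* if it occurs in only one relation. Constants may depend on the query, and $\tilde O$ hides factors polylogarithmic in $nN$.

For a nonempty attribute set $L$, take the inclusion-maximal sets among the $A_i\cap L$. A *cover of $L$* is a nonnegative weighting of $L$ that gives each of these sets weight at least 1. The parameter $\kappa$ is the maximum over $L$ of the minimum weight of a cover. We have $1\le\rho^*\le\kappa$, and $\kappa=\rho^*$ for acyclic joins and for arities at most two [7, Lemmas 3.4 and 3.5].

Let $R_1$ be a largest relation, and put
$$M=|R_2|+\dots+|R_k|,\qquad N=|R_1|+M,\qquad J=\lceil |R_1|/M\rceil .$$
Then $|R_1|\le JM\le k|R_1|$. Let $N(X)$ be the number of tuples initially in $X$, and $N_1(X)$ the number of these that belong to $R_1$.

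For a probability distribution $f$ on the compute nodes, which describes how the output is shared, define
$$\begin{aligned}
\mathsf{meet}(X)&=\min\{M,\ N(X),\ N(\bar X)\},\\
\mathsf{move}(X)&=|R_1|\,f(X)-N_1(X),\\
\mathsf{work}_\sigma(X)&=M\cdot\min\{1,\ Jf(X),\ Jf(\bar X)\}^{1/\sigma}.
\end{aligned}$$
For $\sigma\ge1$, let
$$\Phi_\sigma=\min_f\ \max_{\emptyset\ne X\subsetneq V}\ \frac{\max\{\mathsf{meet}(X),\ \mathsf{move}(X),\ \mathsf{work}_\sigma(X)\}}{w(X)}. \tag{1}$$

When $|R_1|=O(M)$, this simplifies to
$$\Phi_\sigma=\Theta\Big(\min_f\ \max_{X\neq\emptyset,\ N(X)\le N/2}\ \frac{N(X)+N f(X)^{1/\sigma}}{w(X)}\Big). \tag{2}$$
Indeed, if $N(X)\le N/2$, the three terms of $X$ and of $\bar X$ are at most a constant times this numerator. Conversely, $N(X)=O(\mathsf{meet}(X))$. The term $Nf(X)^{1/\sigma}$ is $O(\mathsf{work}_\sigma(X))$ if $f(X)\le1/2$, and $O(\mathsf{move}(X)+N_1(X))$ otherwise.

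**Example.** Take a one-way torus of fixed dimension $d$ with unit bandwidths, $n$ compute nodes, and equal relations spread evenly. Sets with $|X|\le n/2$ have $w(X)=\Omega(|X|^{1-1/d})$. It follows from (2) that
$$\Phi_\sigma=\Theta\big(N/n^{\min\{1/\sigma,\ 1-1/d\}}\big).$$
For the upper bound take $f$ uniform, and for the lower bound use single nodes and a bisection. Thus for $N\ge 2n^3$, the triangle join costs $\tilde\Theta(N/n^{2/3})$ on a three-dimensional one-way torus, as it does in the MPC model.

## 3 Lower Bounds

### 3.1 Lower Bound on Eulerian Networks

**Theorem 1.** *Suppose that each of $R_2,\dots,R_k$ has $\Omega(M)$ tuples, and that (i) $|R_1|=O(M)$, or (ii) $R_1$ has a private attribute, or (iii) $\rho^*=1$. For every Eulerian network and placement, there is an instance on which every correct tuple-based execution costs $\Omega(\Phi_{\rho^*})$.*

A join of two relations always satisfies these assumptions, since $\rho^*=1$ if $R_1$ has no private attribute.

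*Proof.* Suppose that every instance with this placement has a correct execution of cost at most $C$. In such an execution, link $e$ carries at most $Cw_e$ tuples in total. Hence the nodes of $X$ see at most $N(X)+Cw(X)$ tuples. Let $m=\Omega(M)$ be the smallest relation size. We pad the instances below with tuples over fresh values, and ignore any additional results.

We first show that $\mathsf{meet}(X)=O(Cw(X))$. Take the most frequent relation on each side of the cut. If it is the same relation, take any other relation, which has at least $m/2$ tuples on one side. Either way, two different relations have $t=\Omega(\mathsf{meet}(X))$ tuples each on opposite sides, for some $t\le m$. Put the tuples $(a,\dots,a)$, for $a=1,\dots,t$, in every relation, and place those of these two relations on opposite sides. Each $a$ forces a tuple across the cut, so $t\le2Cw(X)$.

In case (iii), choose $f(X)=N_1(X)/|R_1|$. Then $\mathsf{move}=0$ and $\mathsf{work}_1=O(\mathsf{meet})$, and we are done.

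In the other cases, LP duality gives weights $z_x\ge0$ on the attributes, with total $\rho^*$ and with $z(A_i)\le1$ for all $i$. Give attribute $x$ a domain of size $\lfloor m^{z_x}\rfloor$, and let each relation be the product of its domains. In case (ii), we may assume that the private attribute has weight 1 and the other attributes of $R_1$ have weight 0. We then enlarge the private domain to size $|R_1|$.

In both cases there are $\Omega(JM^{\rho^*})$ results. Assign each result to a node that emits it, and let $f(v)$ be the fraction assigned to $v$. Any $\ell$ tuples form at most $\ell^{\rho^*}$ results [2], so
$$M\,(Jf(X))^{1/\rho^*}=O\big(N(X)+Cw(X)\big). \tag{3}$$
Together with (2) and the bound on $\mathsf{meet}$, this settles case (i).

In case (ii), all tuples of $R_1$ occur in equally many results, which gives $\mathsf{move}(X)\le Cw(X)$. To bound $\mathsf{work}$, assume by symmetry that $N(X)\le N(\bar X)$. If $N(X)\ge M$, then $\mathsf{work}_{\rho^*}(X)\le M=\mathsf{meet}(X)$. Otherwise $N(X)=\mathsf{meet}(X)$, and (3) gives $\mathsf{work}_{\rho^*}(X)=O(Cw(X))$. ∎

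### 3.2 Relation to the MPC Model

The exponent $\kappa$ is conjectured in [7] to be optimal in the MPC model. The counting form of that conjecture is the following property of a query.

> **(H)** There is a constant $c\ge2$ such that, whenever $m\ge p^c$, some instance with at most $m$ tuples per relation has results that cannot all be formed within $p$ sets of $\ell_0$ tuples each, where $\ell_0=\tilde\Omega(m/p^{1/\kappa})$.

**Theorem 2.** *Suppose that the query satisfies (H), all relations have $\Theta(N)$ tuples, and $N$ exceeds a suitable polynomial in $n$. For every Eulerian network and placement, there is an instance on which every correct tuple-based execution costs $\tilde\Omega(\Phi_\kappa)$.*

*Proof.* Keep $C$ and $m$ as above, and take the instance from (H) for $p=\lceil2nk\ln m\rceil$. There is a distribution on its results under which any $\ell_0$ tuples form results of mass at most $\varepsilon=k\ln m/p$. Otherwise, by the minimax theorem, some distribution on sets of $\ell_0$ tuples forms each result with probability greater than $\varepsilon$. Then $p$ samples would, with positive probability, form all of the at most $m^k$ results.

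The nodes that see at most $\ell_0$ tuples are assigned mass at most $n\varepsilon\le1/2$. Let $f$ be the normalized mass of the other nodes. If $f(X)>0$, then $X$ sees $\ell>\ell_0$ tuples. By Lemma 4(a,b) below, the results of these tuples can be formed within $\tilde O((\ell/\ell_0)^\kappa)$ sets of $\ell_0$ tuples. Hence
$$f(X)=\tilde O\big(\varepsilon(\ell/\ell_0)^\kappa\big)=\tilde O\big((\ell/m)^\kappa\big).$$
This is (3) with exponent $\kappa$ and a polylogarithmic loss, and we finish as in case (i). ∎

## 4 Routing

### 4.1 Three Known Tools

**Fact 1** (Räcke [17]). *There are an ordering of $V$ and a family $\mathcal L$ of intervals of this ordering with the following property. If the total demand across each $X\in\mathcal L$ is at most $w(X)$, the demands can be routed with congestion $O(\log^3n)$ when link directions are ignored.*

Here $\mathcal L$ consists of the clusters of the decomposition tree, and the ordering lists its leaves from left to right. Congestion is the maximum ratio of flow to bandwidth.

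An *embedded arborescence* $T$ is a rooted tree on $V$ with, for each non-root node $y$, a directed path $P_y$ of $G$ from the parent of $y$ to $y$. Let $T_y$ be the set of nodes in the subtree of $y$.

**Fact 2** (Ene, Miller, Pachocki and Sidford [6]). *For every Eulerian network and root, there is a distribution on embedded arborescences such that, for every link $e$,*
$$\mathbb E\sum_{y:\ e\in P_y}w(T_y)=O(\log^3n)\,w_e .$$

Their Theorem 3.3 gives, for any link lengths $\ell$, an arborescence whose total stretch $2\sum_yw(T_y)\ell(P_y)$ is $O(\log^3n)\sum_ew_e\ell_e$. Fact 2 is its minimax form.

**Fact 3** (Leighton and Rao [15], directed product flows). *If $\pi\ge0$ satisfies $\pi(X)\pi(\bar X)\le Cw(X)$ for all $X$, then the demands $\pi(u)\pi(v)$ on all ordered pairs can be routed in $G$ with congestion $O(C\log n)$.*

We use Fact 1 only through the next lemma.

**Lemma 1.** *Consider a weighted collection of subsets of $V$. If each $X\in\mathcal L$ splits weight at most $Cw(X)$, then each $X\subseteq V$ splits weight $\tilde O(C)\,w(X)$.*

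*Proof.* For each set, put a demand equal to its weight between its consecutive elements. An interval separates at most two of these pairs, and only if it splits the set. By Fact 1 the demands have an undirected routing with congestion $\tilde O(C)$. Any $X$ that splits a set separates at least one of its pairs. ∎

### 4.2 Warm-up: A Global Multicast

The *terminals* of a message are its source and its destinations.

**Lemma 2.** *Suppose that $M$ messages are to be sent, of which $M(X)$ start in $X$. Let $C>0$. Assume that every $X$ splits at most $Cw(X)$ terminal sets and satisfies $\min\{M(X),M(\bar X)\}\le Cw(X)$. Then one round of cost $\tilde O(C+1/w_{\min})$ suffices with high probability.*

*Proof.* Add a node $o$, joined to each source $v$ in both directions with bandwidth $M(v)/C$. The new network is Eulerian. In it, a set $X\subseteq V$ has capacity $w^+(X)=w(X)+M(X)/C$, so at most $Cw^+(X)$ messages have a destination in $X$.

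Each message draws an arborescence rooted at $o$ from Fact 2, and uses $P_y$ whenever $T_y$ contains one of its destinations. The expected congestion is $\tilde O(C)$. In particular, $\tilde O(M(v))$ messages use the link $(o,v)$ in expectation.

To remove $o$, send each message from its true source to an independent random node $z$, chosen with probability $M(z)/M$. Continue from $z$ to every $v$ for which the message used $(o,v)$. The expected new demand from any $u$ to any $v$ is $\tilde O(M(u)M(v)/M)$. Fact 3 routes it with congestion $\tilde O(C)$.

Messages choose their routes independently, so by a Chernoff bound each link carries $\tilde O(Cw_e+1)$ of them. ∎

### 4.3 Many Local Jobs

Lemma 2 needs the sources to be well connected to one another, which fails for jobs that run in distant regions. We now show how to serve such jobs if we may choose where their messages start.

Fix $J$ jobs of size $M$, with *home distributions* $\mu_1,\dots,\mu_J$ on $V$. Job $j$ is *outside* $X$ if $\mu_j(X)\le1/2$. A family of distributions $\nu=(\nu_1,\dots,\nu_J)$ is *$C$-local* if
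$$M\sum_{j\text{ outside }X}\nu_j(X)\le Cw(X)\qquad\text{for all }X.$$
Every job is outside $X$ or outside $\bar X$. Treating these two kinds separately, any $C$-local families $\nu,\nu'$ satisfy
$$M\sum_j|\nu_j(X)-\nu'_j(X)|\le4Cw(X), \tag{4}$$
$$M\sum_{j:\ \nu_j(X)\le3/4}\nu_j(X)\le4Cw(X). \tag{5}$$
For (5), use $\nu_j(X)\le3\nu_j(\bar X)$ for the jobs outside $\bar X$.

Let $\mathrm{in}_j(X)$ count the messages of job $j$ that have a destination in $X$.

**Lemma 3 (Relay).** *Let $\nu$ be a $C$-local family supported on compute nodes. There are an $\tilde O(C)$-local family $\nu'$ supported on compute nodes, sets $D_j$ with $\nu_j(D_j)\ge1/2$, and a randomized routing rule with the following property. Suppose that, for some $\lambda=\tilde O(1)$,*

1. *each node $v$ sends at most $\lambda M\nu'_j(v)$ messages of job $j$;*
2. *all destinations of job $j$ lie in $D_j$;*
3. *$\sum_{j:\ \nu_j(X)\le3/4}\mathrm{in}_j(X)\le\lambda Cw(X)$ for all $X$.*

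*Then, with high probability, all messages are delivered in one round of cost $\tilde O(C+1/w_{\min})$. The rule looks only at the job, source and destinations of each message.*

*Proof.* All arborescences are drawn from Fact 2, with an arbitrary fixed root. The *hub* of a distribution $\xi$ in $T$ is the deepest node $y$ with $\xi(T_y)>3/4$. It is unique, because such nodes form a path from the root. Let $\xi^*$ be the distribution of the hub when $T$ is random.

**Hubs preserve locality.** Let $(\xi_j)$ be $C'$-local. Each job $j$ draws $T$ and $v\sim\xi_j$ independently. If $v$ is in the subtree of the hub, the job sends $M$ units from the hub to $v$ along $T$. Call the expected total the *hub flow* of $\xi$.

For a fixed $T$, job $j$ uses $P_z$ only if $\xi_j(T_z)\le3/4$, and then sends at most $M\xi_j(T_z)$ over it in expectation. By (5) and Fact 2, the hub flow has congestion $\tilde O(C')$.

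Now let $j$ be outside $X$. If $\xi_j(X)>1/2$, then $\xi_j^*(X)\le2\xi_j(X)$. Otherwise, whenever the hub is in $X$, its subtree has mass at least $1/4$ in $\bar X$. So $M\xi^*_j(X)$ is at most four times the flow of job $j$ that leaves $X$. Summing over $j$ shows that $(\xi^*_j)$ is $\tilde O(C')$-local.

**Choosing the sources.** Put $\eta_j=\nu_j^*$ and $\zeta_j=\eta_j^*$. Both families are $\tilde O(C)$-local. Hubs need not be compute nodes, so we take one more step backwards. By (4) and the max-flow min-cut theorem, there is a single-commodity flow $F$ of congestion $\tilde O(C)$ from the supply $M\sum_j\nu_j$ to the demand $M\sum_j\zeta_j$. Decompose $F$ into paths, allowing paths of length zero.

For job $j$, consider the following experiment. Draw $T^0$, and let $x$ be the hub of $\eta_j$ in $T^0$. Then draw a path of $F$ that ends at $x$, with probability proportional to its flow. Let $\nu'_j$ be the distribution of the first node of this path, which is a compute node.

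These random paths, with weight $M$ per job, add up to $F$. Moreover, $M\nu'_j(X)$ is at most $M\zeta_j(X)$ plus job $j$'s part of the flow leaving $X$. Hence $\nu'$ is $\tilde O(C)$-local.

**Choosing the destinations.** Let $D_j$ consist of the nodes that lie in the subtree of the hub of $\nu_j$ with probability at least $1/2$. That subtree always misses less than $1/4$ of $\nu_j$. By Markov's inequality, $\nu_j(D_j)\ge1/2$.

**The rule.** A message of job $j$ at node $u$ runs the experiment conditioned on the path starting at $u$. It also draws independent arborescences $T^1,\dots,T^q$, where $q=\Theta(\log nN)$. Let $y_i$ be the hub of $\nu_j$ in $T^i$. The message travels in three legs:

- along the chosen path to $x$;
- along $T^0$ to every $y_i$ that lies in $T^0_x$;
- from each such $y_i$, along $T^i$, to all of its destinations in $T^i_{y_i}$.

Fix $T^0$ and a destination $v\in D_j$. Since $y_i\sim\eta_j$, we have $\Pr[y_i\notin T^0_x]<1/4$. Also $\Pr[v\notin T^i_{y_i}]\le1/2$. Thus each $i$ reaches $v$ with probability at least $1/4$, and all deliveries succeed with high probability.

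By condition 1, the expected traffic of the first leg is at most $\lambda F$. That of the second leg is at most $q\lambda$ times the hub flow of $\eta$. In the third leg, a message uses $P_z$ only if $T^i_z$ contains one of its destinations and $\nu_j(T^i_z)\le3/4$. Condition 3 and Fact 2 bound the expected congestion of this leg by $\tilde O(C)$. A Chernoff bound over the messages completes the proof. ∎

## 5 Join Algorithm

### 5.1 A Nested HyperCube Algorithm

We first describe a single job, without reference to the network. The job assigns tuples to workers on a line so that every interval of workers needs few distinct tuples.

The degree classes, growing shares and guards below come from $\kappa$-Join [7]. We make two changes. We analyze all intermediate shares at once, and we replace the joins with guards by filters that the sender evaluates. The second change keeps the data near-linear in size until the last round.

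**Lemma 4.** *Let $P=2^d$, and consider an instance with at most $m$ tuples. One can make $\tilde O(1)$ copies of each tuple and give each copy a random set of addresses in $\{0,1\}^d$ so that:*

*(a) the tuples of every result have copies with a common address;*

*(b) with high probability, for every string of $b\le d$ bits, $\tilde O(1+m2^{-b/\kappa})$ copies have an address with that prefix;*

*(c) if $m=\Omega(P^3)$, then $P$ machines that start with $O(m/P)$ tuples each can compute the assignment in $O(1)$ rounds, each storing, sending and receiving $\tilde O(m/P)$ words. At the end, the holder of a copy can determine its addresses locally.*

*Proof.* **Degree classes.** For $t\in R_i$ and $U\subseteq A_i$, count the tuples of $R_i$ that agree with $t$ on $U$, and round down to a power of two. Tuples with the same rounded counts form a class. Choosing one class $R'_i$ per relation gives $\tilde O(1)$ subinstances, and each uses its own copies.

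Fix a subinstance with rounded counts $\theta_i(U)$, and put $\alpha_i(U)=\log_2(m/\theta_i(U))$. Then $\alpha_i(A_i)=\log_2m$. Each element of $\pi_UR'_i$ accounts for at least $\theta_i(U)$ and fewer than $2\theta_i(U)$ tuples of $R_i$. Therefore $|\pi_UR'_i|\le2^{\alpha_i(U)}$, and for $Y\subseteq U$,
$$\text{each value on }Y\text{ has at most }2^{1+\alpha_i(U)-\alpha_i(Y)}\text{ extensions in }\pi_UR'_i. \tag{6}$$

**Shares.** Starting from zero, we grow weights $s_x$ on the attributes during the time interval $[0,d/\kappa]$. We maintain $s(U)\le\alpha_i(U)$ for all $i$ and all $U\subseteq A_i$. When such a constraint is tight, the attributes of $U$ that are not yet frozen *freeze*, with *witness* $(i,U)$.

While the set $L$ of unfrozen attributes is nonempty, the velocity of $s$ is a minimum cover of $L$. Hence the total weight at time $\tau$ is at most $\kappa\tau$. There are $O(1)$ phases, with unfrozen sets $L_0\supsetneq L_1\supsetneq\cdots$.

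Suppose $L_h\ne\emptyset$. The *guard* of $R_i$ in phase $h$ is a relation $R_g$ with $A_g\supseteq A_i\cap L_h$ that lexicographically maximizes
$$(|A_g\cap L_h|,\ |A_g\cap L_{h-1}|,\ \dots,\ |A_g\cap L_0|).$$
For each $h'\le h$, the set $A_g\cap L_{h'}$ is inclusion-maximal, since a relation with a strictly larger intersection would be a better choice. So $s(A_g)$ has always grown at rate at least 1, and
$$s(A_g)\ge\tau\quad\text{at every time }\tau\text{ of phase }h. \tag{7}$$

**Boxes.** For each attribute, hash its values independently to random bit strings. A *box at time $\tau$* prescribes the first $\lfloor s_x(\tau)\rfloor$ hash bits of each attribute $x$. A tuple on some of the attributes *lies in* a box if its hashes agree with the prescription.

A *cell* is a box at time $d/\kappa$. Its address lists the prescribed bits in the order in which they became prescribed, padded with zeros. At most $b$ bits are prescribed by time $b/\kappa$. So the cells with a given $b$-bit prefix lie in one box of that time.

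We claim that, with high probability, every box at each time $b/\kappa$ contains
$$\tilde O\big(2^{\alpha_i(U)-s(U)}\big)\text{ elements of }\pi_UR'_i, \tag{8}$$
where $s$ is taken at that time. Expand the $q$-th moment of this count as a sum over sequences of $q$ elements. Classify each element by the set $Y$ of attributes on which it repeats a value from earlier in the sequence. There are at most $q^{|Y|}$ choices for these values, and (6) bounds their extensions. The new values hash into the box with conditional probability at most $2^{|U|-s(U\setminus Y)}$.

Since $s(Y)\le\alpha_i(Y)$, summing over $Y$ bounds the moment by
$$\big(2(2q+2)^{|U|}\,2^{\alpha_i(U)-s(U)}\big)^q.$$
Markov's inequality with logarithmic $q$, and a union bound, prove (8).

**The assignment.** A tuple $t\in R'_i$ receives the address of a cell if it lies in the cell and passes two tests:

1. For each phase $h$ with $L_h\neq\emptyset$, some tuple of the guard class $R'_g$ lies in the cell and agrees with $t$ on $A_i\cap L_h$.
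2. For each $x\in A_i$ that freezes, with witness $(i',U)$, some element of $\pi_UR'_{i'}$ lies in the cell and agrees with $t$ on $x$.

The tuples of a result pass both tests in the cell of that result, which proves (a).

For (b), fix a box at time $\tau=b/\kappa$, in phase $h$. Consider the tuples of $R'_i$ assigned to its cells. By test 1, (7) and (8), they have $\tilde O(1+m2^{-\tau})$ distinct projections on $A_i\cap L_h$. Every other attribute of $A_i$ is frozen, and its witness is tight. By test 2 and (8), it takes $\tilde O(1)$ values. Multiplying these bounds proves (b).

**Implementation.** Sorting by regular sampling takes $O(1)$ rounds and load $O(m/P+P^2)$. To find the classes, sort by each $U$ and let every machine announce the counts of its first and last keys. The shares and guards depend only on the rounded counts.

A witness table has at most $2^{\alpha_{i'}(U)}=2^{s(U)}\le P$ elements. Every machine announces those that it holds, which makes test 2 local.

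For test 1, order $A_i$ so that all the nested sets $A_i\cap L_h$ are prefixes. Sort $R'_i$ lexicographically, together with a copy of each guard tuple of each phase $h$, keyed by its projection on $A_i\cap L_h$. For each $h$, the records whose keys begin with a given value on $A_i\cap L_h$ form a consecutive group. A machine shares at most two of these groups with other machines. For each shared group, it announces the key and a $P$-bit vector of the cells in which its guard tuples of that group lie. Test 1 is now local.

The announcements cost $\tilde O(P^2)$ words per machine, which proves (c). ∎

### 5.2 Algorithm on General Eulerian Networks

**Theorem 3.** *Fix a join query. On every Eulerian network, and for every placement with $M\ge n^3$, a randomized tuple-based algorithm computes the join in $O(1)$ rounds with cost $\tilde O(\Phi_\kappa+1/w_{\min})$, with high probability.*

*Proof.* Write $\Phi=\Phi_\kappa$, and let $f$ attain the minimum in (1). If $\Phi=0$, the whole input is on one node, so assume $\Phi>0$.

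We run $J$ jobs. Each joins $O(M)$ tuples of $R_1$ with all the other relations, using Lemma 4 with $n\le P<2n$. A job thus consists of $r=O(1)$ rounds on $P$ virtual machines, followed by a multicast to $P$ workers, one per address.

**Homes.** Following the ordering of Fact 1, divide $[0,J)$ into segments of length $Jf(v)$. Let $\mu_j(v)$ be the length of the overlap of $v$'s segment with $[j-1,j)$. Then $\sum_j\mu_j=Jf$. For $X\in\mathcal L$, at most two jobs have $0<\mu_j(X)<1$, so
$$M\sum_j\min\{\mu_j(X),\mu_j(\bar X)\}^{1/\kappa}\le2\,\mathsf{work}_\kappa(X)\le2\Phi w(X). \tag{9}$$
Apply Lemma 1 to the pairs $\{u,v\}$ with weights $M\sum_j\mu_j(u)\mu_j(v)$. It shows that $\mu$ is $\tilde O(\Phi)$-local.

**Planning backwards.** Set $\nu^{r+1}=\mu$. For $t=r+1,\dots,1$, apply Lemma 3 to $\nu^t$, obtaining sets $D^t_j$ and a family $\nu^{t-1}$. Set $D^0_j=V$. Since $r$ is constant, all these families are $\tilde O(\Phi)$-local.

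At stage $t$, host the $P$ machines of job $j$ on $D^t_j$, with at most $\lfloor4P\nu^t_j(v)\rfloor$ of them on node $v$. These bounds sum to at least $2P-n\ge P$. At stage $r+1$ the machines are the workers, and we host them in address order along the ordering of $V$. The plan depends only on the query, the network and the placement.

**Loading $R_1$.** Let $\hat\nu_j\le4\nu^0_j$ be the distribution of the stage-0 machines of job $j$. This family is also $\tilde O(\Phi)$-local. Let each of these machines demand $|R_1|/(JP)\le M/P$ tuples. By (4), the demand of any set $X$ is
$$\frac{|R_1|}{J}\sum_j\hat\nu_j(X)\le|R_1|f(X)+\tilde O(\Phi)w(X)\le N_1(X)+\tilde O(\Phi)w(X). \tag{10}$$

Any tuple of $R_1$ may go to any job, so this is a single-commodity flow problem. This freedom is what allows the backward plan to decide where the jobs start. By (10) and the integrality of flows, one round of cost $\tilde O(\Phi+1/w_{\min})$ distributes $R_1$, with at most $\lceil M/P\rceil$ tuples per machine.

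**Loading the other relations.** Split their $M$ tuples evenly into $P$ groups, and send group $i$ to machine $i$ of every job. We check the conditions of Lemma 2. The condition on the sources follows from $\mathsf{meet}(X)\le\Phi w(X)$, and so does the splitting condition when $\mathsf{meet}(X)=M$.

Otherwise, assume by symmetry that $N(X)=\mathsf{meet}(X)$. The number of messages with a terminal in $X$ is at most $N(X)+2M\sum_j\hat\nu_j(X)$. By (10) and $JM\le k|R_1|$, this is $\tilde O(\Phi)w(X)$.

**Rounds $1,\dots,r$.** In round $t$, the machines of stage $t-1$ send their messages to the machines of stage $t$. Each also sends its state to the machine with the same index. For job $j$, node $v$ sends $\tilde O(M)\nu_j^{t-1}(v)$ words and receives $\tilde O(M)\nu_j^t(v)$ words. By (5), Lemma 3 applies.

**The final multicast.** Each copy is sent to the hosts of its addresses. Conditions 1 and 2 of Lemma 3 hold by construction, and it remains to check condition 3.

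An interval $Y$ of nodes hosts $h\le4P\mu_j(Y)$ consecutive workers of job $j$. If $h\ge1$, their addresses lie in at most two dyadic blocks of fewer than $2h$ addresses each. Lemma 4(b) therefore gives
$$\mathrm{in}_j(Y)=\tilde O\big(M\mu_j(Y)^{1/\kappa}\big).$$
The same bound holds for the complement of an interval, which is a union of two intervals.

For the analysis, add to each destination set of job $j$ a random node drawn from $\mu_j$. Let $X\in\mathcal L$, and let $Y$ be whichever of $X,\bar X$ has smaller $\mu_j$-mass. The expected number of enlarged sets of job $j$ that $X$ splits is at most
$$\mathrm{in}_j(Y)+\tilde O(M)\mu_j(Y)=\tilde O\big(M\mu_j(Y)^{1/\kappa}\big).$$
By (9), the sum over all jobs is $\tilde O(\Phi)w(X)$. Lemma 1 extends this bound to every $X\subseteq V$.

If $\mu_j(X)\le3/4$, a message of job $j$ with a destination in $X$ has its enlarged set split with probability at least $1/4$. Condition 3 follows.

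Finally, each node emits the results formed by the tuples it received. Every result belongs to the job that received its $R_1$-tuple, so it is emitted by Lemma 4(a). There are $r+3$ rounds, each of cost $\tilde O(\Phi+1/w_{\min})$. ∎

### 5.3 Discussion on Non-Eulerian Networks

A network is *$\beta$-balanced* if the two directions of every cut differ in bandwidth by a factor of at most $\beta$. It then has Eulerian bandwidths $w'$ with $w'\le w\le\beta w'$ [6, Theorem 2.3]. We can apply Theorem 3 to $w'$ and the lower bounds to $\beta w'$. All guarantees therefore extend with a further factor $\beta$.

Without such a condition, cuts do not determine the cost.

**Theorem 4.** *For every $q\ge3$, there are two strongly connected networks on the same $3q$ nodes in which every directed cut has the same capacity, but for some placement the optimal tuple-based costs of the equal-size cartesian product differ by a factor of at least $q/4$.*

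*Proof.* Take compute nodes $s_i,t_i$ and routers $u_i$, for $i\in\mathbb Z_q$. Each $s_i$ holds $N/(2q)$ tuples of $R_1$, and each $t_i$ holds $N/(2q)$ tuples of $R_2$. Add unit links $s_i\to t_j$ for $j\ne i$, as well as $s_i\to u_i$ and $u_{i+1}\to t_i$. Add *slow* links $t_i\to s_i$ of bandwidth $1/q^2$.

The first network also has the unit ring $u_i\to u_{i+1}$, and the second has its reverse. A directed cycle crosses each cut equally often in both directions, so the cut capacities agree.

In the first network, sending $R_1$ to every $t_i$ costs $N/(2q)$. Suppose that the second admits cost less than $N/8$. Then fewer than $N/(4q)$ tuples ever cross a slow link. Each $t_i$ thus has a tuple that never leaves it, and must receive all tuples of $s_i$. At least half of these avoid the slow links, and so cross $q-1$ ring links. Some ring link then carries at least $(q-1)N/(4q)\ge N/8$ tuples, a contradiction. ∎

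## 6 Related Work

The closest results in this model are those of [11], [10] and [8], described in the introduction. Our jobs extend the balanced partition of [11], which also groups the larger input into pieces comparable to the smaller one. Assigning output in proportion to $f$ extends the weighted HyperCube algorithms of [11, 8].

In the MPC model, HyperCube originates in [1], and the counting argument behind (3) is that of [13]. Optimal loads for joins of binary relations and for acyclic joins appear in [12, 9]. Achieving locality at all scales at once is the theme of network-oblivious algorithms [3], and hashing with successively more bits was used for cache-oblivious triangle enumeration [16].

Ene et al. [6] use their arborescences for single-source oblivious routing. They also prove that all-pairs oblivious routing loses a factor $\Omega(\sqrt n)$ on Eulerian graphs. Lemma 2 is a direct combination of their theorem with [15] and the random intermediate node of [18]. Lemma 3 avoids their lower bound because it chooses the sources and gives up some destinations. Eulerian bandwidths are also assumed in [19], which optimizes collective operations such as allgather. Topology-dependent round bounds, with small messages per round, are studied in [5, 14].

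## 7 Conclusion

On Eulerian networks, one cut formula bounds the cost of every join with $M\ge n^3$, up to a polylogarithmic factor and the one-tuple additive term. The formula is also a lower bound for tuple-based algorithms in the first three cases of Table 1. For the other queries with comparable, sufficiently large relations, what remains is hypothesis (H), which does not involve the network.

Three questions remain open. We do not have matching bounds for relations of several different sizes. Our lower bounds do not cover protocols that encode tuples. Finally, Theorem 4 shows that general directed networks require a cost measure that uses more than their cuts.
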